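\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}

\title{Influence Maximization on Undirected Networks, Stable or Not,\\
in Deterministic Time $2^{O(n^{1/3-c})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Independent Cascade Model, influence is evaluated by random simulation. Removing the randomness is delicate because instances can be unstable: a tiny bias in the edges can change the outcome completely. We show that on every $n$-node network with symmetric activation probabilities, $O(n^{1/3-c}\log^5(n/\eps))$ random bits suffice to reproduce all activation probabilities, for all seed sets, to within $\eps$. Here $c>0$ is a very small absolute constant. Enumerating the bits gives deterministic subexponential algorithms for $(1-1/e-\eps)$-approximate Influence Maximization and for additive approximation of undirected two-terminal reliability. No stability assumption is made, and the parameters are not perturbed.

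The main ingredient is a shrinkage theorem. In any graph with $m$ edges, keep a random $\delta$-fraction of the edges, and contract or delete each of the others at random. Then, up to an exponential tail, only $O(\delta^{2+\alpha}m)$ edges lie in blocks with three or more edges, for an absolute constant $\alpha>0$. Our results do not cover asymmetric probabilities.
\end{abstract}

\section{Introduction}

Influence Maximization asks which $k$ members of a social network should be persuaded first, so that a behavior spreads as far as possible. Kempe, Kleinberg and Tardos~\cite{KKT03} showed that the greedy algorithm is a $(1-1/e)$-approximation, provided that the objective can be evaluated. Exact evaluation is \#P-hard~\cite{CWW}. Their algorithm and its faster successors, such as~\cite{BBCL}, therefore simulate the cascade, with an independent coin for every edge they examine.

He and Kempe~\cite{HK} drew attention to how fragile this objective is. Small errors in the edge probabilities can change it enormously, and the size of the effect is hard to approximate. They also observed that independent noise is simply absorbed into the probabilities, so that the noise which matters is systematic or dependent.

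A pseudorandom simulation is an extreme case of dependent noise, since all the coins are functions of one short seed. \emph{We ask how little randomness a simulation can use and still be faithful on every instance, including the unstable ones.}

\subsection{The Independent Cascade Model}

An instance consists of $n\ge2$ nodes and a rational probability $p_{u,v}$ for each ordered pair. The nodes of a seed set $S$ start out active. Each newly active node $u$ has one chance to activate each inactive node $v$, and succeeds with probability $p_{u,v}$. The influence $\sigma(S)$ is the expected final number of active nodes.

We call an instance \emph{undirected} if $p_{u,v}=p_{v,u}$ for all pairs. A cascade tries each pair in at most one direction, so one coin per pair is then enough. Declare each edge $\{u,v\}$ \emph{open} independently with probability $p_{u,v}$. The final active set is distributed as the set of nodes joined to $S$ by open paths. For a single seed $s$, the probability that $t$ becomes active is the \emph{two-terminal reliability} of the network.

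\subsection{Why Is Instability an Obstacle?}
\label{sec:obstacle}

The basic example in~\cite{HK} is built from cliques with edge probability $1/n$. Lowering the probabilities by a fixed percentage leaves only components of logarithmic size, while raising them creates a component of linear size. Thus, a simulation which is correct only up to a small change of the parameters says nothing about this instance.

Matching the marginals exactly does not help either. Correlations alone can change the influence drastically~\cite{CPLN}. For every constant $K$, even $K$-wise independent coins can create or destroy percolation on a lattice~\cite{BGP}.

\subsection{Derandomization}

\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and a deterministic algorithm with the following property. Given an undirected instance on $n$ nodes and $\eps\in(0,1/2)$, the algorithm lists $2^d$ subgraphs, where
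\[
d=O\bigl(n^{1/3-c}\log^5(n/\eps)\bigr).
\]
For every seed set $S$ and every node $t$, the fraction of listed subgraphs in which $t$ is connected to $S$ is within $\eps$ of the probability that $S$ activates $t$. Each subgraph is computed from its index in time polynomial in the input size and $\log(1/\eps)$.
\end{theorem}

\begin{corollary}\label{cor:im}
For undirected instances, each of the following can be computed deterministically in time $2^{O(n^{1/3-c}\log^5(n/\eps))}$ times a polynomial in the input size:
\begin{enumerate}
\item the two-terminal reliability, with additive error $\eps$;
\item the influence $\sigma(S)$ of a given set, with relative error $\eps$;
\item a set of $k$ seeds whose influence is at least $1-1/e-\eps$ times the optimum.
\end{enumerate}
\end{corollary}

For $\eps\ge n^{-O(1)}$, decreasing $c$ absorbs the logarithms and gives the bound in the title.

Reliability can be computed exactly in time $2^{O(n)}$~\cite{Buz}. Feng, Fu and Guo~\cite{FFG} recently gave a polynomial-time approximation scheme for it, which is randomized. We know of no published deterministic algorithm that solves any of the three problems on general undirected graphs in time $2^{o(n)}$.

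\subsection{Shrinkage}

For a graph $G$ and $\delta\in(0,1]$, let $G_\delta$ be the following random minor. Each edge is independently \emph{kept} with probability $\delta$, contracted with probability $(1-\delta)/2$, and deleted otherwise. This is the instance that remains when all but a $\delta$-fraction of the fair edge coins have been tossed.

About $\delta m$ of the $m$ edges are kept, but for small $\delta$ most of them become loops, bridges, or parallel pairs lying on no other cycle. The \emph{kernel} $\ker G$ of a graph is the subgraph formed by its blocks with at least three edges. We write $|G|$ for the number of edges of $G$.

\begin{theorem}\label{thm:shrink}
There are absolute constants $\alpha\in(0,1]$ and $C$ such that for every undirected multigraph $G$ with $m$ edges, every $\delta\in\{1,\frac12,\frac14,\dots\}$, and every $x\ge0$,
\[
\Pr\bigl[\,|\ker G_\delta|>C\delta^{2+\alpha}m+x\,\bigr]\le Ce^{-x/C}.
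\]
\end{theorem}

The closest earlier results concern formulas. De Morgan formulas shrink with exponent $2$~\cite{Has}. Read-once formulas, which correspond to series-parallel graphs, shrink with exponent about $3.27$~\cite{HRY}. General graphs correspond to the read-once contact networks of Moore and Shannon~\cite{MS}. These can have sharper thresholds than any read-once formula~\cite{DZ}, and they offer no recursive structure for an induction.

\subsection{Stable vs.~Unstable Choices}

Our generator tosses the coins in rounds. Each round \emph{selects} a $\delta$-fraction of the remaining edges and assigns them \emph{values}. The two choices are treated differently.

\begin{description}
\item[Selection.] We only need the selected edges to induce a small problem once all other coins are tossed. This requirement is stable, because doubling $\delta$ changes the size bound by a constant factor. It is also a monotone property of the selection, with a small monotone formula. Together, these facts let us select with polylogarithmic independence (Section~\ref{sec:selection}).
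\item[Values.] Here no change of parameters can be tolerated. However, a small problem has a short description, so it reveals little about a random source shared by all rounds. Every round can therefore extract its values from the same source (Section~\ref{sec:generator}).
\end{description}

Up to logarithms, the shared source has $\delta^{2+\alpha}n$ bits and there are $1/\delta$ rounds. Balancing the two gives $n^{1/(3+\alpha)}$.

Several ideas come from earlier work. Assigning variables in rounds is due to Ajtai and Wigderson~\cite{AW}. Reusing a source through an extractor is due to Nisan and Zuckerman~\cite{NZ}, and combining this with shrinkage is the method of Impagliazzo, Meka and Zuckerman~\cite{IMZ}. Our task is to supply the pseudorandom shrinkage that this method needs.

In Section~\ref{sec:shrink}, we count components by reciprocal sizes, as in~\cite{CRT}, and control them by exploring clusters, in the spirit of Aizenman, Kesten and Newman~\cite{AKN}. Lemma~\ref{lem:transfer} attaches Fourier expansions to the vertices of a switching network, an idea of Potechin~\cite{Pot}. A related comparison between bounded and full independence, for monotone DNFs, appears in~\cite{She}.

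\section{Models and Preliminaries}

Graphs are undirected and may have loops and parallel edges. The letter $C$ denotes a constant, absolute unless stated otherwise, whose value may change from line to line.

\subsection{Blocks and Restrictions}

For a set $A$ of edges of $G=(V,E)$, the \emph{rank} $\rk(A)$ is $|V|$ minus the number of components of $(V,A)$. The \emph{nullity} is $\nu(A)=|A|-\rk(A)$.

Two edges are in the same \emph{block} if they are equal or lie on a common cycle. A block with two edges is a parallel pair, which we call a \emph{digon}. The cycle matroid of $G$ is the direct sum of its blocks. Hence rank is additive over blocks, and deletion and contraction act on each block separately.

We couple all the minors $G_\delta$ by giving the edges independent labels $U_e$, uniform in $[-1,1]$. Edge $e$ is contracted if $U_e<-\delta$, deleted if $U_e>\delta$, and kept otherwise. The \emph{$\delta$-pattern} records which case occurs for each edge. We use two facts repeatedly.
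\begin{itemize}
\item Given the $\delta$-pattern, the rescaled labels $U_e/\delta$ of the kept edges are independent and uniform in $[-1,1]$. With these labels, $(G_\delta)_{\delta'}=G_{\delta\delta'}$.
\item If $H$ is a union of blocks of $G$, then every block of $H_\delta$ is a block of $G_\delta$. In particular, $\ker G_\delta$ and $\ker((\ker G)_\delta)$ have the same edges.
\end{itemize}

Given terminals $s$ and $t$, the \emph{core} of a graph consists of the edges that lie on simple $s$--$t$ paths. It is empty if $s=t$. Whether open edges connect $s$ to $t$ depends only on the edges of the core. A simple path or cycle in a minor lifts to one in the original graph by inserting contracted edges. Therefore, as sets of edges,
\begin{equation}\label{eq:core}
\core(G_\delta)\subseteq\core\bigl((\core G)_\delta\bigr).
\end{equation}

\subsection{Networks of Fair Coins}

\begin{definition}
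An \emph{$(n,\ell)$-network} is obtained from a loopless multigraph with at most $n$ nodes and at most $n^2$ edges, by replacing every edge with a two-terminal graph, its \emph{gadget}. Gadgets have disjoint interiors, no isolated interior vertices, and at most $\ell$ edges each. Every edge of a gadget is either \emph{fixed} as open or closed, or \emph{free}. The terminals $s,t$ are among the original nodes.
\end{definition}

Free edges are open independently with probability $1/2$. When we restrict a network, fixed open edges are always contracted and fixed closed edges are always deleted.

Every multiple $p\in[0,1]$ of $2^{-\ell}$ is the connection probability of a gadget. For $p\in\{0,\frac12,1\}$, one edge suffices. For other $p<1/2$, put a free edge in series with the gadget for $2p$. For other $p>1/2$, put a free edge in parallel with the gadget for $2p-1$.

\subsection{Probabilistic Tools}

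We use Chernoff bounds and the bounded differences inequality~\cite{McD}. The latter says that if a function of $m$ independent variables changes by at most $a$ when one variable changes, then it deviates from its mean by $y$ or more with probability at most $2e^{-2y^2/(a^2m)}$.

The next lemma is a form of the sampling lemma of Karger, Klein and Tarjan~\cite{KKT95}.

\begin{lemma}\label{lem:sample}
In a matroid of rank $\rho$, let each element independently be red, blue or uncolored, with $\Pr[\text{blue}]\le2\Pr[\text{red}]$. Let $Z$ be the number of blue elements outside the span of the red ones. Then $\Pr[Z\ge4\rho+x]\le(4/5)^x$.
\end{lemma}

\begin{proof}
Examine the elements in order. Call an element \emph{fresh} if the red elements before it do not span it. Multiply a running product by $5/4$ at each fresh blue element, and by $1/2$ at each fresh red one. The product is a supermartingale. There are at most $\rho$ fresh red elements, and at least $Z$ fresh blue ones. Hence $\E(5/4)^Z\le2^\rho\le(5/4)^{4\rho}$, and Markov's inequality applies.
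\end{proof}

Evaluating a random polynomial over a field of characteristic two gives $N$ bits which are $K$-wise independent, each equal to $1$ with probability $\delta=2^{-j}$. This uses $O(K\log(N/\delta))$ random bits.

We also use the extractors of Guruswami, Umans and Vadhan~\cite{GUV}. For every $a$ divisible by $4$ and every $\gamma>0$, there is a polynomial-time map
\[
\Ext:\{0,1\}^a\times\{0,1\}^{O(\log(a/\gamma))}\to\{0,1\}^{a/4}
\]
with the following property. If $X$ takes no value with probability above $2^{-a/2}$, and $Y$ is uniform and independent of $X$, then $\Ext(X,Y)$ is within total variation distance $\gamma$ of uniform.

\section{Shrinkage of Random Minors}
\label{sec:shrink}

This section proves Theorem~\ref{thm:shrink}. We show that at each scale, a graph either shrinks faster than quadratically or sheds many digons. We also show that the total supply of digons is too small for the second alternative to occur at most scales.

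For a graph with $m$ edges, an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Ce^{-m/C}$. Here $C$ may depend on previously fixed constants, but not on the graph.

\subsection{Smoothness of the Expected Rank}

\begin{lemma}\label{lem:rank}
For a graph $G$ with $m$ edges, let $R(\tau)=\E\rk\{e:U_e\le\tau\}$.
\begin{enumerate}
\item[(a)] For every $i\ge1$ and $\delta=2^{-i}$, we have $2R(0)-R(\delta)-R(-\delta)\le C\sqrt i\,\delta^2m$.
\item[(b)] For every $\eta>0$ there is an $L_0$, independent of $G$, such that some $\delta=2^{-i}$ with $2\le i\le L_0$ satisfies
\[
|R(2\delta)-3R(0)+3R(-2\delta)-R(-4\delta)|\le\eta\delta^2m.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $m\ge1$ and discard isolated vertices. The \emph{volume} of a vertex set is the sum of its degrees in $G$. Let $\kappa_j(\tau)$ be the expected number of components of $\{e:U_e\le\tau\}$ with volume in $I_j=[4^j,4^{j+1})$. Then $R=|V|-\sum_{j\ge0}\kappa_j$. Since the total volume is $2m$,
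\begin{equation}\label{eq:large}
0\le\sum_{j>j_0}\kappa_j(\tau)\le 4^{-j_0}m .
\end{equation}

Let $K_v$ be the component of $v$, and let $f_{v,j}=\mathbf 1[\vol K_v\in I_j]/\vol K_v$. Then $\kappa_j(\tau)=\sum_v\deg(v)\,\E f_{v,j}$.

We can evaluate $f_{v,j}$ by exploring $K_v$, stopping as soon as the vertices found have volume at least $4^{j+1}$. This queries at most $4^{j+1}$ edges, and we pad with dummy queries to reach exactly that number. Written as $\pm1$, the answers are independent with mean $\tau$. The value $f_{v,j}$ is a function $g$ of the answers, and $g$ does not depend on $\tau$.

In terms of the Fourier coefficients of $g$, we get $\E f_{v,j}=\sum_A\hat g(A)\tau^{|A|}$. By Cauchy--Schwarz and Parseval, the coefficient of $\tau^l$ has absolute value at most
\[
\binom{4^{j+1}}{l}^{1/2}4^{-j}\,\Pr\nolimits_{\tau=0}[\vol K_v\in I_j]^{1/2}.
\]
Put $q_j=\frac1{2m}\sum_v\deg(v)\Pr_{\tau=0}[\vol K_v\in I_j]$, so that $\sum_jq_j=1$. By Cauchy--Schwarz again, the coefficient of $\tau^l$ in $\kappa_j$ has absolute value at most
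\begin{equation}\label{eq:coeff}
2m\,4^{-j}\sqrt{q_j}\;\frac{2^{(j+1)l}}{\sqrt{l!}} .
\end{equation}

(a) A second difference cancels the terms with $l\le1$. By~\eqref{eq:coeff}, each $j\le i$ therefore contributes at most $C\sqrt{q_j}\,\delta^2m$, and $\sum_{j\le i}\sqrt{q_j}\le\sqrt{i+1}$. By~\eqref{eq:large}, the indices $j>i$ contribute at most $4\delta^2m$ in total.

(b) Fix $h$ with $8\cdot4^{-h}\le\eta/2$. By~\eqref{eq:large}, the indices $j>i+h$ contribute at most $\eta\delta^2m/2$. A third difference cancels the terms with $l\le2$. By~\eqref{eq:coeff}, each $j\le i+h$ therefore contributes at most $C_h2^{j-i}\sqrt{q_j}\,\delta^2m$, where $C_h$ depends only on $h$. Finally,
\[
\sum_{i=2}^{L_0}\ \sum_{j\le i+h}2^{j-i}\sqrt{q_j}\le2^{h+1}\sqrt{L_0+h+1}.
\]
For large $L_0$, one of the $L_0-1$ inner sums is at most $\eta/(2C_h)$.
\end{proof}

\subsection{The Supply of Digons}

\begin{lemma}\label{lem:budget}
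There is an absolute constant $C_0$ such that for each fixed $J\ge1$ and every graph $G$ with $m$ edges, w.o.p.\ the minor $G_{2^{-J}}$ has at most $C_0\sqrt J\,4^{-J}m$ digons.
\end{lemma}

\begin{proof}
Let $\delta=2^{-J}$ and $r(\tau)=\rk\{e:U_e\le\tau\}$. Let $\Phi$ be the conditional expectation of $2r(0)-r(\delta)-r(-\delta)$ given the $\delta$-pattern. Let $F$ be the set of kept edges, and let $A$ be a uniformly random subset of $F$. With ranks taken in $G_\delta$,
\[
\Phi=\E_A\bigl[\rk(A)+\rk(F\setminus A)-\rk(F)\bigr].
\]
This expression is additive over blocks. Every block contributes a nonnegative amount, and a digon contributes $1/2$. So there are at most $2\Phi$ digons.

Lemma~\ref{lem:rank}(a) gives $\E\Phi\le C\sqrt J\,\delta^2m$. Changing the pattern of one edge changes $\Phi$ by at most $4$, so $\Phi\le\E\Phi+\delta^2m$ w.o.p.
\end{proof}

\subsection{Shrinking or Shedding}

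\begin{lemma}\label{lem:dich}
There are absolute constants $L$ and $\zeta>0$ such that every loopless graph $H$ with $m$ edges is of at least one of the following types.
\begin{enumerate}
\item[(A)] There is an $i\in\{2,\dots,L\}$ such that $|\ker H_{2^{-i}}|\le\frac12\,4^{-i}m$ w.o.p.
\item[(B)] The minor $H_{2^{-L}}$ has at least $\zeta m$ digons w.o.p.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=1/100$ and take $L_0$ from Lemma~\ref{lem:rank}(b). Put $\beta=\eta4^{-L_0}$ and $D=\lceil2/\beta\rceil$, and choose $L\ge L_0$ with $2^{-L}\le\beta$.

Call a vertex \emph{heavy} if its degree exceeds $D$, and \emph{light} otherwise. There are at most $\beta m$ heavy vertices. Let $H'$ be $H$ without the edges that join two heavy vertices, and let
\[
M(\tau)=\E\,\nu\{e\in H':U_e\le\tau\}.
\]
The function $M$ is nonnegative and nondecreasing. It equals an affine function of $\tau$ minus the expected rank in $H'$.

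\medskip\noindent\emph{Case 1: $M(0)\le\beta m$.}
Take $\delta=2^{-i}$ from Lemma~\ref{lem:rank}(b), applied to $H'$. Since $\beta\le\eta\delta^2$,
\[
M(2\delta)\le\eta\delta^2m+3M(0)+M(-4\delta)\le5\eta\delta^2m .
\]
Let $H^*$ be $H'$ with all heavy vertices identified. This raises the nullity of any edge set by at most $\beta m$. By bounded differences, the set $W=\{e\in H^*:U_e\le2\delta\}$ has nullity at most $7\eta\delta^2m$ in $H^*$ w.o.p. We now count the two kinds of edges in $\ker H_\delta$.

First, consider a kernel edge $e$ that belongs to $H'$. It lies on a cycle of $H$ whose labels are all at most $\delta$. In $H^*$, this cycle becomes a subgraph with all degrees even. So $e$ also lies on a cycle of $H^*$ whose labels are all at most $\delta$.

Condition on $W$, and consider the dual of its cycle matroid in $H^*$. Its rank is the nullity of $W$. Color an edge red if $U_e\in(\delta,2\delta]$, and blue if $|U_e|\le\delta$. In the dual matroid, a blue edge is spanned by the red edges exactly when it is a bridge of $W$ with the red edges removed. Thus $e$ is blue and not spanned. By Lemma~\ref{lem:sample}, there are at most $29\eta\delta^2m$ such edges w.o.p.

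Second, consider the edges between heavy vertices. Their cycle matroid has rank at most $\beta m\le\eta\delta^2m$. Color such an edge red if $U_e\in[-3\delta,-\delta)$, and blue if $|U_e|\le\delta$. A kernel edge is not a loop of $H_\delta$, so it is blue and not spanned by red edges. By Lemma~\ref{lem:sample}, there are at most $5\eta\delta^2m$ such edges w.o.p.

Since $34\eta\le1/2$, the graph has type (A).

\medskip\noindent\emph{Case 2: $M(0)>\beta m$.}
Let $\delta=2^{-L}$ and $\omega=\{e\in H':U_e<-\delta\}$. Then $M(-\delta)\ge M(0)-\delta m/2\ge\beta m/2$, so $\nu(\omega)\ge\beta m/4$ w.o.p.

Partition the light vertices into $D+1$ independent sets, which we call classes. Every edge of $\omega$ touches some class. The function $A\mapsto\nu(\omega)-\nu(\omega\setminus A)$ is a dual rank function, and hence subadditive. So w.o.p.\ there is a class whose removal lowers $\nu(\omega)$ by at least $\beta m/(4(D+1))$.

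Fix any class. Reveal the labels of all edges that do not touch it. Then go through its vertices one at a time, revealing the labels of the edges at each. These edge sets are disjoint, because the class is independent.

Call a vertex $v$ \emph{ripe} if, just before its turn, it has two distinct edges whose other endpoints are equal or are connected by revealed edges of $\omega$. The turn of a ripe vertex raises the nullity of the revealed part of $\omega$ by at most $D$. The turn of any other vertex does not raise it. Hence w.o.p.\ some class has at least $y=\beta m/(4D(D+1))$ ripe vertices.

Let $v$ be ripe. With conditional probability at least $\pi=\delta^24^{-D}$, its two edges are kept and all its other edges are deleted. In that case, $v$ has degree two in $H_\delta$ and its edges are parallel, so they form a digon. By a Chernoff bound, the probability that a given class has at least $y$ ripe vertices but produces fewer than $\pi y/2$ digons is at most $e^{-\pi y/8}$. A union bound over the classes shows that $H$ has type (B), with $\zeta=\pi\beta/(8D(D+1))$.
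\end{proof}

\subsection{Combining the Scales}

Write $H^j=\ker G_{2^{-j}}$ and $m_j=|H^j|$. The graphs $H^j$ are loopless, and their edge sets decrease with $j$.

\begin{lemma}\label{lem:gain}
There is an absolute constant $J$ such that if $G=\ker G$ has $m$ edges, then w.o.p.\ some $j\in\{1,\dots,J\}$ satisfies $m_j\le\frac12\,4^{-j}m$.
\end{lemma}

\begin{proof}
Assume $m\ge1$ and put $Y_j=4^jm_j/m$, so that $Y_0=1$. Assign each loopless graph one type from Lemma~\ref{lem:dich}.

For each $j\le J-L$, condition on the $2^{-j}$-pattern and apply that lemma to $H^j$. If $Y_j>1/2$, then $m_j\ge4^{-J}m/2$, so the failure probability is exponentially small in $m$. In type (B), each of the resulting digons survives to $G_{2^{-J}}$ independently, with probability $4^{j+L-J}$. Hence w.o.p.\ the following holds for all $j\le J-L$ with $Y_j>1/2$.
\begin{itemize}
\item If $H^j$ has type (A), with index $i$, then $Y_{j+i}\le Y_j/2$.
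\item If $H^j$ has type (B), then at least $\frac\zeta2Y_j4^{-J}m$ digons of $G_{2^{-J}}$ consist of edges in $H^j\setminus H^{j+L}$.
\end{itemize}
Assume these events and the event of Lemma~\ref{lem:budget}. Suppose for contradiction that $Y_j>1/2$ for all $j\le J$.

Start at $j=0$. While $j\le J-L$, step to $j+i$ if $H^j$ has type (A), and to $j+L$ if it has type (B). Let $\Sigma$ be the sum of $Y_j$ over the starting points of all steps, and let $\Sigma_B$ be the part coming from steps of type (B). There are at least $\lfloor J/L\rfloor$ steps, so $\Sigma\ge\frac12\lfloor J/L\rfloor$.

Different steps of type (B) produce different digons of $G_{2^{-J}}$. Lemma~\ref{lem:budget} therefore gives $\Sigma_B\le2C_0\sqrt J/\zeta$. A step of type (A) at least halves $Y_j$, and a step of type (B) multiplies it by at most $4^L$. Thus $\Sigma\le1+\Sigma/2+4^L\Sigma_B$, and so
\[
\tfrac12\lfloor J/L\rfloor\le\Sigma\le2+4^{L+1}C_0\sqrt J/\zeta .
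\]
The constants $L$, $\zeta$ and $C_0$ do not depend on $J$, so this is false for large $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shrink}]
Let $j_0=0$. Given $j_l$, let $j_{l+1}$ be the first $j\in(j_l,j_l+J]$ with $m_j\le\frac12\,4^{j_l-j}m_{j_l}$. If there is none, the process \emph{fails} at stage $l$.

By Lemma~\ref{lem:gain}, applied to $H^{j_l}$, stage $l$ fails with conditional probability at most $Ce^{-m_{j_l}/C}$. The sizes $m_{j_l}$ decrease strictly while they are positive. So the probability of failing at a stage with $m_{j_l}>x$ is at most the sum of $Ce^{-y/C}$ over the integers $y>x$. This is at most $Ce^{-x/C}$, after increasing $C$.

Suppose that no such failure occurs. Let $\delta=2^{-j}$, and let $l$ be the last stage with $j_l\le j$. If $m_{j_l}\le x$, then $m_j\le x$. Otherwise $j_{l+1}$ exists, so $j_l>j-J$. Since $l\ge j_l/J$,
\[
m_j\le m_{j_l}\le2^{-l}4^{-j_l}m\le2^{-(2+1/J)j_l}m\le2^{2J+1}\delta^{2+1/J}m .
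\]
This proves the theorem with $\alpha=1/J$.
\end{proof}

\section{Pseudorandom Selection}
\label{sec:selection}

We first bound the core in terms of the number of nodes, however many edges there are. We then show that the bound survives when the kept edges are chosen with limited independence.

\begin{lemma}\label{lem:nodes}
Let $G$ be an $(n,\ell)$-network, let $\delta\le1/(4\ell)$ be a power of two, and let $\gamma\in(0,1/2)$. With probability at least $1-\gamma$,
\[
|\core G_\delta|\le b(\delta,\gamma):=\Bigl\lceil C\bigl(\ell^4\delta^{2+\alpha}n+\ell\log\tfrac1{\delta\gamma}\bigr)\Bigr\rceil .
\]
\end{lemma}

\begin{proof}
Let $\delta_0$ be the largest power of two that is at most $1/(4\ell)$, and first restrict to $G_{\delta_0}$. Color a gadget red if its contracted edges connect its terminals. Color it blue if it is not red but its undeleted edges connect its terminals.

Raising the probability of each free edge from $(1-\delta_0)/2$ to $(1+\delta_0)/2$ multiplies the probability of any event in a gadget by at most $(\frac{1+\delta_0}{1-\delta_0})^\ell\le e^{2/3}<2$. So $\Pr[\text{blue}]\le\Pr[\text{red}]$.

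Suppose that a simple $s$--$t$ path in $G_{\delta_0}$ uses an edge of a gadget. Then it crosses the gadget from one terminal to the other, and these terminals are distinct in $G_{\delta_0}$. So the gadget is blue, and it is not spanned by red gadgets in the underlying $n$-node graph. By Lemma~\ref{lem:sample}, the graph $H=\core G_{\delta_0}$ has at most $\ell(4n+x)$ edges, except with probability $(4/5)^x$.

Let $\delta'=\delta/\delta_0$, so that $\delta\le\delta'\le\min(1,8\ell\delta)$. By~\eqref{eq:core}, it remains to bound the core of $H_{\delta'}$. Add to $H$ a new edge $e_0$ between $s$ and $t$. It is kept with probability $\delta'$, independently of the other edges. When it is kept, the whole core lies in its block. For $y\ge1$, we thus have
\[
\Pr\bigl[|\core H_{\delta'}|>y\bigr]\le\frac1{\delta'}\Pr\bigl[|\ker(H+e_0)_{\delta'}|>y\bigr].
\]
Now apply Theorem~\ref{thm:shrink}, taking $x$ to be a large constant multiple of $\log\frac1{\delta\gamma}$.
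\end{proof}

The next lemma compares limited independence with full independence at twice the density. As Section~\ref{sec:obstacle} explains, this loss would be fatal for the values of the edges. We apply the lemma only to their selection.

\begin{lemma}\label{lem:transfer}
Let $f$ be computed by a monotone formula with $\Lambda$ leaves, and let $0<\delta<1/2$. Let $\mu$ be a $(2h+1)$-wise independent distribution on bits with marginals $\delta$, and let $y$ have independent bits with marginals $2\delta$. Then
\[
\Pr_{x\sim\mu}[f(x)=1]\le2\Pr[f(y)=1]+8\Lambda^22^{-h}.
\]
\end{lemma}

\begin{proof}
Assume that $f$ is not constant. Reading AND as series composition and OR as parallel composition gives an undirected graph with terminals $a,b$ and at most $\Lambda$ \emph{wires}. Each wire is labeled by a variable, and $f=1$ exactly when the true wires connect $a$ to $b$. For a vertex $v$, let $F_v(y)$ indicate that the wires true under $y$ connect $a$ to $v$.

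Couple $y$ with a vector $x\le y$ of bits with marginals $\delta$, independently across coordinates. Define $Tg(x)=\E[g(y)\mid x]$. The correlation $\rho$ of $x_e$ and $y_e$ satisfies $\rho^2=\frac{1-2\delta}{2(1-\delta)}\le\frac12$. The operator $T$ maps each orthonormal Fourier character of $y$ of degree $l$ to $\rho^l$ times the corresponding character of $x$.

Let $P_v$ be the part of $TF_v$ of degree at most $h$. Under the product distribution of $x$,
\[
\|TF_v-P_v\|_2\le2^{-h/2},\qquad P_a=1,\qquad\|P_b\|_2^2\le\Pr[f(y)=1].
\]
Consider a wire $uv$ labeled $e$. If $x_e=1$, then $y_e=1$, and so $F_u(y)=F_v(y)$. Thus $x_e(TF_u-TF_v)=0$, which gives $\|x_e(P_u-P_v)\|_2\le2\cdot2^{-h/2}$.

The polynomials $P_b^2$ and $x_e(P_u-P_v)^2$ have degree at most $2h+1$. So the bounds on $\|P_b\|_2$ and $\|x_e(P_u-P_v)\|_2$ also hold under $\mu$. When $f(x)=1$, we can telescope along a simple path of true wires from $a$ to $b$. Hence, for every $x$,
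\[
f(x)\le|P_b(x)|+\sum_{\text{wires }uv\text{ with label }e}x_e\,|P_u(x)-P_v(x)| .
\]
Taking norms in $L^2(\mu)$ gives $\Pr_\mu[f=1]^{1/2}\le\Pr[f(y)=1]^{1/2}+2\Lambda2^{-h/2}$. Squaring completes the proof.
\end{proof}

Let $N=n^2\ell$, and number the free edges of an $(n,\ell)$-network $G$ by distinct elements of $\{1,\dots,N\}$. For $r,u\in\{0,1\}^N$, define the minor $G[r,u]$ as follows. A free edge $e$ is kept if $r_e=1$. Otherwise, it is contracted if $u_e=1$ and deleted if $u_e=0$.

\begin{lemma}\label{lem:select}
Let $\delta\le1/(8\ell)$ be a power of two, let $\gamma\in(0,1/2)$, and let $K\ge C(\log^2N+\log\frac1\gamma)$. Let $r$ be $K$-wise independent with marginals $\delta$, and let $u$ be uniform and independent of $r$. Then for every $(n,\ell)$-network $G$,
\[
\Pr\bigl[\,|\core G[r,u]|>b(2\delta,\gamma)\,\bigr]\le3\gamma .
\]
\end{lemma}

\begin{proof}
Fix $u$. We show that the event has a monotone formula in $r$ of depth $O(\log^2N)$, with gates of fan-in two. Recall that repeated squaring gives monotone formulas of this depth for connectivity in graphs of size $O(N)$.

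For vertices $v,w$ of $G$, let $\mathrm{sep}(v,w)$ say that they are not connected by contracted edges. For each edge, the statement that it is contracted is a constant or $\neg r_e$. By De Morgan's laws, $\mathrm{sep}(v,w)$ has a monotone formula in $r$ of depth $O(\log^2N)$. The statement that an edge is not deleted is a constant or $r_e$.

A kept edge lies in the core exactly when the minor has two vertex-disjoint paths from its endpoints to $\{s,t\}$. By Menger's theorem, this holds exactly when no single vertex of the minor meets all such paths. So $e$ lies in the core if and only if both of the following hold:
\begin{itemize}
\item $r_e=1$;
\item for every vertex $w$ of $G$, there is a path of undeleted edges from an endpoint of $e$ to $\{s,t\}$, all of whose vertices $v$ satisfy $\mathrm{sep}(v,w)$.
\end{itemize}
This is again a monotone formula in $r$ of depth $O(\log^2N)$. A sorting network~\cite{Bat} compares the number of core edges with a threshold in additional depth $O(\log^2N)$.

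The resulting formula has $2^{O(\log^2N)}$ leaves. By Lemma~\ref{lem:transfer}, the probability of the event is at most $\gamma$ plus twice its probability under independent selection with marginals $2\delta$. Now average over $u$. Under independent selection, the minor is distributed as $G_{2\delta}$, so Lemma~\ref{lem:nodes} applies.
\end{proof}

\section{The Generator}
\label{sec:generator}

Fix $n$, $\eps$ and $\ell=O(\log(n/\eps))$, and let $N=n^2\ell$. Let $\delta$ be the largest power of two that is at most $n^{-1/(3+\alpha)}/(8\ell)$. Put
\[
T=\lceil\delta^{-1}\ln(2N/\eps)\rceil,\qquad\gamma=\frac{\eps}{10T},\qquad b=b(2\delta,\gamma).
\]
Choose $\lambda=O(b\log N)$ so that $\lambda$ bits can describe any two-terminal graph with at most $b$ numbered edges and no isolated vertices, or one of the symbols $0,1,\bot$. Choose a multiple $a=O(\lambda+\log\frac1\gamma)$ of $4$ such that $a\ge2(\lambda+\log_2\frac1\gamma)$, and such that $a/4$ bits generate $N$ fair bits which are $b$-wise independent.

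The generator draws one string $X\in\{0,1\}^a$. Then, for $i=1,\dots,T$, it does the following.
\begin{enumerate}
\item Using fresh bits, draw a selection $r^i\in\{0,1\}^N$ as in Lemma~\ref{lem:select}, and an extractor seed $Y^i$.
\item Use $\Ext(X,Y^i)$ as the seed of the $b$-wise independent generator, obtaining $z^i\in\{0,1\}^N$.
\item Give the value $z^i_e$ to every coordinate $e$ that has $r^i_e=1$ and no value yet.
\end{enumerate}
Coordinates that are never selected get the value $0$.

Both $T$ and $b$ are $O(n^{1/(3+\alpha)}\log^2(n/\eps))$, and each round uses $O(\log^3(n/\eps))$ fresh bits. So the total number of random bits is
\begin{equation}\label{eq:seed}
d=O\bigl(n^{1/(3+\alpha)}\log^5(n/\eps)\bigr).
\end{equation}

\begin{lemma}\label{lem:fool}
In every $(n,\ell)$-network, the probability that $s$ and $t$ are connected changes by at most $\eps$ when the fair coins are replaced by the output of the generator.
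\end{lemma}

\begin{proof}
Let $\pi_i$ be the connection probability when we run only the first $i$ rounds, and take all remaining values from an independent uniform string $u$. Then $\pi_0$ is the true probability. The probability under the generator differs from $\pi_T$ by at most $N(1-\delta)^T\le\eps/2$. So it suffices to prove $|\pi_i-\pi_{i-1}|\le5\gamma$ for each $i$.

Fixing the edges assigned in the first $i-1$ rounds gives a random $(n,\ell)$-network $G'$, which is independent of $(r^i,u)$. Define a description $\varphi$ of the minor $G'[r^i,u]$ as follows. It is $1$ if the terminals are identified, and $0$ if they lie in different components. Otherwise, it is the core with its terminals and edge numbers, unless the core has more than $b$ edges, in which case it is $\bot$. By Lemma~\ref{lem:select}, $\Pr[\varphi=\bot]\le3\gamma$.

If $\varphi\ne\bot$, it specifies a function $f_\varphi$ of at most $b$ coordinates, which decides connectivity from the values of the newly selected edges. The experiment for $\pi_i$ evaluates $f_\varphi(z^i)$, and the experiment for $\pi_{i-1}$ evaluates $f_\varphi(u)$. Given $G'$ and $r^i$, the description $\varphi$ does not depend on the selected coordinates of $u$. So, given $\varphi$, the mean of $f_\varphi(u)$ is the mean of $f_\varphi$ on uniform inputs.

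The description takes at most $2^\lambda$ values. Those of probability below $\gamma2^{-\lambda}$ have total probability at most $\gamma$. Given any other value of $\varphi$, each value of $X$ has probability at most $2^{\lambda-a}/\gamma\le2^{-a/2}$.

Moreover, $Y^i$ is independent of $(X,\varphi)$. So, given such a value of $\varphi$, the string $z^i$ is within distance $\gamma$ of a $b$-wise independent string of fair bits. On such a string, $f_\varphi$ has exactly its uniform mean. The three errors add up to at most $3\gamma+\gamma+\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round every probability to a multiple of $2^{-\ell}$, where $\ell=\lceil\log_2(2n^2/\eps)\rceil$. This changes the distribution of the open subgraph by at most $\eps/2$ in total variation. Replace every edge by its gadget, and run the generator with error $\eps/2$. For each of its $2^d$ seeds, list the subgraph of those edges whose gadgets are connected.

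Fix a nonempty set $S$ and a node $t\notin S$; the other cases are trivial. Identify the nodes of $S$ to one terminal $s$, and drop the gadgets inside $S$. The result is an $(n,\ell)$-network. The generator does not depend on the network, so Lemma~\ref{lem:fool} shows that the same list works for all $S$ and $t$. By~\eqref{eq:seed}, the theorem holds with $c=\frac13-\frac1{3+\alpha}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:im}]
Apply Theorem~\ref{thm:main} with error $\eps/(2n)$. Part 1 is immediate.

Let $\hat\sigma(S)$ be the average, over the list, of the number of nodes connected to $S$. Then $|\hat\sigma(S)-\sigma(S)|\le\eps/2$ for all $S$. Since $\sigma(S)\ge1$ for nonempty $S$, this gives part 2.

The function $\hat\sigma$ is an average of coverage functions, so it is monotone and submodular. The greedy algorithm finds a set $\hat S$ of size $k$ whose value under $\hat\sigma$ is at least $1-1/e$ times the maximum~\cite{NWF}. Hence $\sigma(\hat S)\ge(1-1/e)\,\mathrm{OPT}-\eps$. Since $\mathrm{OPT}\ge1$, this gives part 3.
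\end{proof}

\section{Discussion}

An undirected cascade can be very sensitive to its parameters and still be simulated faithfully with $O(n^{1/3-c})$ random bits. The simulation separates the choice of which edges to decide next, which tolerates errors, from the choice of their values, which does not.

The result has three limitations. First, the running time is far from polynomial. Our method pays both for the number of rounds and for the size of the restricted problem, so a better shrinkage exponent would only improve the power of $n$. Second, the constant $\alpha$ comes from nested pigeonhole arguments and is extremely small. We do not know the true shrinkage exponent of graphs.

Third, symmetry is essential to our proof. The argument rests on the cycle matroid, and on the fact that contracting an edge makes the graph smaller. Neither has a direct counterpart for directed reachability. The recycling argument of Section~\ref{sec:generator} needs only a short description of the restricted problem, so a substitute for Lemma~\ref{lem:select} would extend the result to the general Independent Cascade Model.

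\end{document}
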